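# Optimal Tests for Sample Selection under Nonseparable Censored Selection Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain the minimax rate for detecting selection in the nonseparable sample selection model with a censored selection variable, such as hours of work. In a sample of size $n$, the covariates take $J$ values of comparable probability, and the outcome equation distinguishes at most $n$ of them. Participation rates are bounded away from zero, outcomes have bounded variance, and the local average structural function has known Hölder smoothness $\beta>0$. Under these conditions the rate tends to zero if and only if $J=o(n^{3/2})$. When $J\asymp n$ it equals $n^{-\beta/(4\beta+4)}$, whereas an additive logistic selection equation permits $n^{-\beta/(4\beta+1)}$. For $J\le n$, this additive structure improves the rate exactly when the average cell size is $o(n^{1/(4\beta)})$. The lower bounds cover all tests and are attained by statistics that use only the ranks of hours.

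**JEL codes:** C12, C14, C24

## 1 Introduction

This paper studies how much selection can be detected when the selection rule is censored and nonseparable. In the leading example, wages are observed for those with positive hours. The control function is a person's rank in the hours distribution given her covariates, and selection is present when mean wages vary with this rank. We take the covariates to be discrete, leave the first stage unrestricted across cells, and let the number of cells grow. We find, up to constants, the smallest amount of selection that any test can detect.

The main finding concerns small cells, where the control function cannot be estimated. Selection remains detectable there, because workers who are adjacent in hours have correlated wages. We show that no test extracts more, in rate, than this serial correlation provides. The resulting exponent, $\beta/(4\beta+4)$, is the price of nonseparability in the hours equation. In large cells nonseparability is free, and an exclusion restriction can raise power if $\beta>3/4$.

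The model is that of Fernández-Val, van Vuuren and Vella (2018), hereafter FVV. They establish identification and develop inference for a first stage of fixed dimension. They test for selection with an average derivative, note that this can miss effects that change sign, and leave the optimal test open. They also leave open first stages of growing dimension. We settle the testing question in the minimax sense for saturated first stages of any size.

Earlier tests for selection include the parametric ones of Heckman (1979) and Vella (1993). Corradi and Gutknecht (2023) give nonparametric tests for a binary rule, with a propensity score estimated faster than $n^{-1/4}$. Fernández-Val and Hong (2025) estimate sorting by hours in a semiparametric censored model. Cattaneo, Jansson and Ma (2019) allow two-step inference with order $\sqrt n$ first-step covariates. These papers do not bound the power of all tests.

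Our work also relates to minimax testing. The rates for an observed regressor are classical (Ingster and Suslina, 2003). Canonne et al. (2018) and Neykov, Balakrishnan and Wasserman (2021) treat conditional independence, and Breunig and Chen (2024) treat instrumental variable models. Here, in contrast, the regressor is latent. Our serial statistic descends from von Neumann (1941), Chatterjee (2021) and Lin and Han (2023). Our pooled statistic uses the Legendre diagonalization of order statistics (Derriennic, 1981). Bourarach, Heck and Patilea (2026) use the same device to estimate mean quantile functions from many groups of size $k$, and obtain the resolution $\sqrt{k\log n}$ that appears in one of our regimes.

Our analysis has limits. The covariates are discrete, the smoothness is known, and the critical values are conservative. The lower bound for small cells uses very irregular hours equations, which the identifying assumption of FVV permits.

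Section 2 sets out the model. Section 3 gives the rates, Section 4 constructs the tests, and Section 5 concludes. The Appendix contains the proofs.

## 2 Model

The outcome $Y$ and the selection variable $C$ satisfy
$$Y=g(X,\varepsilon)\ \text{ if } C>0,\qquad C=\max\{h(Z,\eta),0\}.$$
Here $Z=(X,W)$. The variable $X\in\{1,\dots,L\}$ collects treatments and controls, and $W\in\{1,\dots,G\}$ is excluded from the outcome equation. The case $G=1$ has no exclusion restriction.

We call the $J=LG$ values of $Z$ *cells*, and write $\mathcal Z(x)$ for the cells with $X=x$. We observe $n$ independent copies of $(Y1\{C>0\},C,Z)$, so the average cell size is $k=n/J$. A *worker* is an individual with $C>0$.

**Assumption 1 (Control function).** $(\varepsilon,\eta)$ is independent of $Z$, $\eta$ is uniform on $(0,1)$, and each $h(z,\cdot)$ is strictly increasing.

FVV show that the control function $V=F_{C|Z}(C\mid Z)$ then equals $\eta$ for workers. It identifies the local average structural function (LASF)
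$$\mu(x,v)=\mathbb E[g(x,\varepsilon)\mid\eta=v]$$
wherever workers are observed.

Let $\mathcal H^\beta(B)$ contain the functions on $[0,1]$ whose derivatives of order $0$ to $\lceil\beta\rceil-1$ are bounded by $B$, the last being Hölder of order $\beta-\lceil\beta\rceil+1$ with constant $B$.

**Assumption 2 (Cells and smoothness).** For fixed $b\ge1$, $\tau\in(0,1)$ and $\beta,B>0$:

(a) $L\le n$ and $1/(bJ)\le P(Z=z)\le b/J$;

(b) $t_z:=P(C=0\mid Z=z)\le\tau$;

(c) $\mathrm{Var}(g(x,\varepsilon)\mid\eta)\le1$;

(d) $\mu(x,\cdot)\in\mathcal H^\beta(B)$.

The null hypothesis $H_0$ is that $\mu(x,\cdot)$ is constant for every $x$. We measure departures from it on $[\tau,1]$, where every cell has workers.

**Definition 1 (Amount of selection).**
$$\Delta^2=\frac1L\sum_x\min_c\int_\tau^1\{\mu(x,v)-c\}^2dv.$$

**Definition 2 (Minimax separation).** Fix $\alpha\in(0,1)$. Let $\rho^*$ be the infimum of the $\rho$ for which some test $\phi$ satisfies
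$$\sup_{H_0}\mathbb E\phi+\sup_{\Delta\ge\rho}\mathbb E(1-\phi)\le\alpha,$$
where both suprema run over models obeying Assumptions 1 and 2.

The constant $K$, which may change from line to line, and the constants in $\lesssim$ and $\asymp$ depend only on $(\beta,B,b,\tau,\alpha)$. All statements hold for $n$ above a threshold that depends on the same quantities.

## 3 Detection of selection

### 3.1 The minimax rate

Define
$$m_1=(nk^2+nk^4)^{1/(4\beta+4)},\qquad m_2=(nk)^{1/(4\beta+1)},$$
and let $m_3$ be the positive solution of
$$m_3^{4\beta+1}\exp(m_3^2/k)=n^2/L.$$
We say that cells are *small* if $k^{4\beta}\le n$, and *large* otherwise.

**Theorem 1 (Minimax rate).** Under Assumptions 1 and 2, for every $\beta>0$,
$$\rho^*\asymp\begin{cases}\max(1,m_1)^{-\beta}&\text{if cells are small},\\ \max(m_2,m_3)^{-\beta}&\text{if cells are large}.\end{cases}$$

Each $m_j$ is the highest frequency in $v$ that one source of information can resolve. Comparing wages within cells gives $m_1$ or $m_2$. Pooling across the excluded variable gives $m_3$.

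**Corollary 1 (Regimes).** Under Assumptions 1 and 2:

(a) $\rho^*\to0$ if and only if $J=o(n^{3/2})$.

(b) If cells are small, or if $\beta\le3/4$, the rate for given $n$ and $J$ does not depend on $L$. Exclusion restrictions then do not improve it.

(c) If $L$ is bounded, $\beta>3/4$ and $k\asymp n^\kappa$, the rate is as follows.

| Cell size exponent | Order of $\rho^*$ |
|---|---|
| $-\frac12\le\kappa\le0$ | $(nk^2)^{-\beta/(4\beta+4)}$ |
| $0\le\kappa\le\frac1{4\beta}$ | $(nk^4)^{-\beta/(4\beta+4)}$ |
| $\frac1{4\beta}\le\kappa<\frac2{4\beta-1}$ | $(nk)^{-\beta/(4\beta+1)}$ |
| $\frac2{4\beta-1}\le\kappa<\frac4{4\beta+1}$ | $(k\log n)^{-\beta/2}$ |
| $\frac4{4\beta+1}\le\kappa\le1$ | $n^{-2\beta/(4\beta+1)}$ |

Only the last row matches the classical rate for an observed regressor. For a Lipschitz LASF that rate is $n^{-2/5}$. It falls to $n^{-1/8}$ when cells have a bounded average size and $J\le n$.

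### 3.2 Information in small cells

Two lemmas give the lower bound for small cells. The first shows that, in the worst case, hours reveal only their order.

**Lemma 1 (Reduction to ranks).** Let $Z$ be uniform, let outcomes take the values $\pm1$, and fix two Lipschitz LASFs. For every test $\phi$ and every $\epsilon>0$, there are

- a function $h$ satisfying Assumption 1, with all $t_z=\tau$, and
- a test $\tilde\phi$ that uses hours only through participation and the ranks of workers within cells,

such that $|\mathbb E\phi-\mathbb E\tilde\phi|\le\epsilon$ under both LASFs.

The second bounds the information in a sequence of wages ordered by hours.

**Lemma 2 (Ordered outcomes).** Let $f$ be continuous on $[0,1]$, with $|f|\le a\le1$, and orthogonal to all polynomials of degree below $2m$. Let $U_{(1)}<\dots<U_{(N)}$ be uniform order statistics, with $N\le m/16$. Given these, let $Y_1,\dots,Y_N$ be independent signs with means $f(U_{(i)})$. Then the $\chi^2$ divergence of $(Y_1,\dots,Y_N)$ from independent fair signs is zero if $N\le2$, and in general
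$$1+\chi^2\le\exp\big(6400\,N^5a^4/m^4\big).$$

The case $N=3$ explains the exponent. Each $Y_i$ has mean zero, but
$$\mathbb EY_1Y_2=3\int_0^1\Big(\int_0^uf\Big)^2du.$$
This is of order $a^2/m^2$ for a wave of amplitude $a$ and frequency $m$. With $n$ such cells it is detectable when it exceeds $n^{-1/2}$. Smoothness allows $a\asymp m^{-\beta}$, so the critical frequency is $n^{1/(4\beta+4)}$. Lemma 2 shows that products of more wages do not improve on this.

**Remark 1 (Regression on the estimated control function).** Let $J=n$ with $Z$ uniform. With probability tending to one, no cell has more than $2\log n$ members. The alternative of Appendix A.4, taken with $m\asymp\log n$, has $\Delta\asymp(\log n)^{-\beta}$. On that event, every wage has mean zero given the cells, participation and ranks. Regress wages on any functions of $Z$ and the within-cell empirical distribution of hours. Every coefficient then has conditional mean zero, although the optimal test detects polynomially small alternatives.

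### 3.3 Additive selection rules

Let $\Lambda$ be the logistic distribution function and $\gamma_0=-\Lambda^{-1}(\tau)$. Define $\rho^*_{\rm add}$ as in Definition 2, under the further restriction
$$h(z,\eta)=\gamma_z+\Lambda^{-1}(\eta),\qquad\gamma_z\in[\gamma_0,\gamma_0+2].\tag{3.1}$$
This is a tobit equation with unknown cell effects. It is also a logistic distribution regression on cell indicators.

**Theorem 2 (Additive rule).** Under Assumptions 1 and 2, $\rho^*_{\rm add}\asymp\rho^*$ if cells are large, and $\rho^*_{\rm add}\lesssim\max(1,m_2)^{-\beta}$ if cells are small.

For small cells with $k\ge1$,
$$m_1/m_2\asymp(k^{4\beta}/n)^{3/\{(4\beta+1)(4\beta+4)\}}.$$
Hence, for $J\le n$, the ratio $\rho^*_{\rm add}/\rho^*$ vanishes exactly when $k=o(n^{1/(4\beta)})$. Under (3.1), selection also stays detectable for all $J=o(n^2)$. We do not claim that the additive upper bound is sharp for small cells.

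**Remark 2 (Continuous outcomes).** The lower bounds use binary outcomes. Multiplying these by an independent half-normal variable rescales the LASF and adds no information. The bounds therefore persist when the null is that $Y$ is standard normal and independent of $(Z,\eta)$.

## 4 Tests and inference

### 4.1 Step 1: Residuals

Form four disjoint subsamples whose sizes are independent Poisson variables with mean $n/5$. If the sizes sum to more than $n$, which has vanishing probability, do not reject.

Let $\hat p_x$ be $L/n$ times the number of workers with $X=x$ in subsample 2. Let $\hat y_x$ be $L/n$ times the sum of their wages. For a worker with $X_i=x$, put
$$\tilde Y_i=\hat p_xY_i-\hat y_x.$$
Define $\tilde Y_i'$ in the same way from subsample 4. Also put $s=\max\{4,\lfloor(1-\tau)k/(10b)\rfloor\}$. A subscript $[i]$ orders workers by hours.

### 4.2 Step 2: Statistics

Each statistic has a frequency $m$ and a scale $\nu$.

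*Triple statistic* (for $k<1$ and $m_1\ge1$). Summing over the cells with exactly three workers in subsample 1, let
$$T_0=\frac1{nk^2}\sum\tilde Y_{[2]}\big(\tilde Y'_{[1]}+\tilde Y'_{[3]}\big),\qquad m=m_1,\quad\nu=(nk^2)^{-1/2}.$$

*Serial statistic* (for $k\ge1$). Let $q=\min(s,\lceil m_2\rceil+3)$. For $q$ workers from one cell, consider
$$\frac1q\sum_{i=1}^qY_{[i]}Y_{[i+1]}-\frac1{q(q-1)}\sum_{i\ne j}Y_iY_j,\qquad Y_{[q+1]}:=Y_{[1]}.\tag{4.1}$$
Let $H_z$ be the average of (4.1) over all $q$-subsets of the first $s$ workers of cell $z$ in subsample 1. Let $I_z$ indicate that there are at least $s$ such workers. Then
$$T_1=\frac1J\sum_zI_zH_z,\qquad m=\min(m_1,m_2),\quad\nu=\sqrt{q/(nk)}.$$

*Pooled statistic* (for large cells with $m_3>m_2$). Keep the first $s$ individuals of each cell in subsample 1. Let $R_i$ be a worker's rank in hours among them, with nonworkers ranked lowest. Let $Q=(Q_0,\dots,Q_d)^{\mathrm T}$ collect the orthonormal polynomials of the uniform law on $\{1,\dots,s\}$, where $d=\lfloor m_3\sqrt{s/(6k)}\rfloor$. Put
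$$D_x=\frac1{Gs}\sum_{i:\,X_i=x,\ C_i>0}\tilde Y_i\,Q(R_i),$$
and define $D'_x$ from subsample 3 and $\tilde Y'$. Then
$$T_2=\frac1L\sum_xD_x^{\mathrm T}D'_x,\qquad m=m_3,\quad\nu=\sqrt{Lm_3}/n.$$
With probability tending to one, every cell has $s$ individuals in both subsamples. In the analysis we fill any shortfall with independent draws.

*Binned statistic* (under (3.1), for $m_2\ge1$). Split the range $(1/2,1)$ of $\Lambda(C)$ into $d=\lceil m_2\rceil$ equal bins. Let $D_x$ list the sums of $\tilde Y_i$ over the workers of subsample 1 in each bin of each cell of $\mathcal Z(x)$. Define $D'_x$ from subsample 3 and $\tilde Y'$. Then
$$T_3=\frac d{nk}\sum_xD_x^{\mathrm T}D'_x,\qquad m=m_2,\quad\nu=\sqrt{m_2/(nk)}.$$

### 4.3 Size and power

A statistic rejects when it exceeds $A_0\nu$. We use $T_0$ if $k<1$ and $T_1$ if $k\ge1$. Where $T_2$ is defined, we reject if either $T_1$ or $T_2$ does.

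**Theorem 3 (Attainment).** Under Assumptions 1 and 2 there are constants $A_0$ and $A$ such that this test meets the error bound of Definition 2, with $\rho$ equal to $A$ times the rate in Theorem 1. Under (3.1), $T_3$ meets the bound with $\rho=Am_2^{-\beta}$.

If the relevant $m$ is below one, no test is needed, because $\Delta\le B$.

## 5 Conclusion

With discrete covariates, the hours ranking within cells allows selection to be detected with up to $o(n^{3/2})$ cells, and no test goes further in the nonseparable model. For $J\le n$, nonseparability costs power relative to the logistic tobit rule only when the average cell size is below $n^{1/(4\beta)}$. In that range an exclusion restriction does not offset the loss, and a serial correlation test is rate optimal. Adaptation to unknown smoothness and exact constants remain open.

## Appendix A. Proofs of Section 3

### A.1 Preliminaries

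This appendix proves the lower bounds. The upper bounds follow from Theorem 3.

Throughout, $Z$ is uniform. We take $\varepsilon=(\eta,\zeta)$, with $\zeta$ independent and uniform on $[-1,1]$, and $g(x,\varepsilon)=\mathrm{sign}\{\mu(x,\eta)-\zeta\}$. This outcome is a sign with conditional mean $\mu(x,\eta)$. Under the null, $\mu=0$.

It suffices to make the total variation distance between the null and the alternative, or between mixtures of them, smaller than $1-\alpha$. This distance is at most $\sqrt{\chi^2}/2$. We use amplitudes $a=c_0m^{-\beta}$, where $c_0$ is a small constant chosen last. If the derivatives of a function of order $j\le\lceil\beta\rceil$ are $O(am^j)$, then it lies in $\mathcal H^\beta(B)$ for small $c_0$.

### A.2 Lemma 1

The use of Ramsey's theorem to obtain order invariance follows Yao (1981).

A *pattern* $\pi$ lists the cells of all individuals, the set of workers, their outcomes, and a linear order on the workers. There are finitely many patterns. For positive integers $j_1<\dots<j_n$, let $\phi_\pi(j_1,\dots,j_n)$ be the mean of $\phi$ when the hours of the $l$th worker in the order are drawn uniformly from $(j_l,j_l+1]$, independently across workers.

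Colour each $n$-subset of $\mathbb N$ by the vector $(\lfloor2\phi_\pi/\epsilon\rfloor)_\pi$. By Ramsey's theorem, there is an infinite set $\mathcal N$ all of whose $n$-subsets have the same colour. So there are numbers $\tilde\phi_\pi\in[0,1]$ within $\epsilon/2$ of $\phi_\pi$ on all increasing tuples from $\mathcal N$.

Give the cells consecutive disjoint blocks $j_{z,1}<\dots<j_{z,M}$ of $\mathcal N$. With $u=(v-\tau)/(1-\tau)$, define
$$h(z,v)=\begin{cases}v-\tau,&v\le\tau,\\ j_{z,\lceil Mu\rceil}+Mu-\lceil Mu\rceil+1,&v>\tau.\end{cases}$$
This function is strictly increasing in $v$, and $t_z=\tau$.

Replace each LASF by its averages over the $M$ intervals on which $\lceil Mu\rceil$ is constant. This changes the law of the sample by $O(n/M)$ in total variation. It also makes the fractional parts of hours uniform and independent of everything else. Two workers share an interval with probability at most $n^2/M$.

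Hence, for large $M$, $\mathbb E\phi$ is within $\epsilon$ of $\mathbb E\tilde\phi_\pi$, where $\pi$ is the observed pattern with workers ordered by hours. The blocks fix the order across cells, so $\pi$ involves only ranks within cells. ∎

### A.3 Lemma 2

We write the law of the outcomes as a series of iterated integrals (Chen, 1957). We then remove its oscillating part by a change of variable, as in averaging theory (Sussmann and Liu, 1991).

*Step 1: Antiderivatives.* Let $f_0=f$ and $f_{j+1}(u)=\int_0^uf_j$. We claim that
$$f_j(0)=f_j(1)=0,\qquad\|f_j\|_\infty\le am^{-j}\qquad(1\le j\le N).\tag{A.1}$$

Suppose that $\varphi$ is orthogonal to the polynomials of degree below $d$. Its antiderivative vanishes at both endpoints and is orthogonal to those of degree below $d-1$.

Extend $\frac12\varphi((1-\cos\theta)/2)\sin\theta$ from $[0,\pi]$ to an even periodic function. It has no Fourier modes of order below $d$, and neither does its odd antiderivative. Bohr's (1935) inequality states that a periodic function $\Phi$ without such modes satisfies $\|\Phi\|_\infty\le\frac\pi{2d}\|\Phi'\|_\infty$. Therefore $|\int_0^u\varphi|\le\|\varphi\|_\infty/d$. Applying this repeatedly, with $d\ge m$, proves (A.1).

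*Step 2: Iterated integrals.* For $S\subseteq\{1,\dots,N\}$, let $r_S=\mathbb E\prod_{i\in S}f(U_{(i)})$. The likelihood ratio is $\sum_Sr_S\prod_{i\in S}Y_i$, so $1+\chi^2=\sum_Sr_S^2$.

Work in the algebra generated by two noncommuting letters $e_0,e_1$, with words longer than $N$ set to zero. Let $\Sigma$ solve
$$\Sigma'=\Sigma\,(e_0+fe_1),\qquad\Sigma(0)=1.$$
Let $w_S$ be the word of length $N$ with $e_1$ at the positions in $S$ and $e_0$ elsewhere. Its coefficient in $\Sigma(1)$ is $r_S/N!$.

Put $\lambda=2N$. For a function $F(u)=\sum_wF_w(u)\,w$, define
$$\|F\|=\sum_w\lambda^{|w|}\sup_u|F_w(u)|.$$
This norm is submultiplicative.

*Step 3: Change of variable.* Write $[F,F']=FF'-F'F$ for the commutator of two elements. Let $\kappa_0=e_1$ and $\kappa_{j+1}=[\kappa_j,e_0]$. Then $\|\kappa_j\|\le\lambda(2\lambda)^j$ and $\kappa_N=0$. Define
$$E=\exp(f_1e_1),\qquad\Theta=\sum_{j=1}^{N-1}f_{j+1}\kappa_j,\qquad\Gamma=E+\Theta.$$
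By (A.1), $\Gamma(0)=\Gamma(1)=1$. Moreover $E'=fEe_1$ and $\Theta'=[f_1e_1,e_0]+[\Theta,e_0]$. These identities give
$$\Gamma(e_0+fe_1)-\Gamma'=e_0\Gamma+[E-1-f_1e_1,\,e_0]+f\Theta e_1.$$
So $\tilde\Sigma=\Sigma\Gamma^{-1}$ has the same endpoints as $\Sigma$ and solves $\tilde\Sigma'=\tilde\Sigma(e_0+R)$, where
$$R=\big\{[E-1-f_1e_1,\,e_0]+f\Theta e_1\big\}\Gamma^{-1}.$$
Every word in $R$ contains $e_1$ and has length at least three. Hence $R=0$ and $\chi^2=0$ when $N\le2$.

Let $\delta=a\lambda/m\le1/8$. By (A.1),
$$\|E-1-f_1e_1\|\le\delta^2,\qquad\|\Theta\|\le3\delta\lambda/m,\qquad\|\Gamma-1\|\le1/2.$$
Therefore
$$\|R\|\le2(2\lambda\delta^2+3\lambda\delta^2)=10\lambda\delta^2.\tag{A.2}$$

*Step 4: Counting.* A *parsing* of a word cuts it into consecutive pieces. Each piece is either the single letter $e_0$ or a *block*, meaning a word that contains $e_1$.

Expand $\tilde\Sigma(1)$ in iterated integrals. A parsing with $p$ pieces is integrated over a simplex of volume $1/p!$, and $N!/p!\le N^{N-p}$. Thus
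$$|r_S|\le\sum_{\text{parsings of }w_S}\ \prod_{\text{blocks }w}\epsilon_w,\qquad\epsilon_w=N^{|w|-1}\sup_u|R_w(u)|.$$

For any word, $\sum_{\text{parsings}}\prod_{\text{blocks}}4^{-|w|}\le1$. This follows by induction on length. A word without $e_1$ has a single parsing. Otherwise the first block covers the first $e_1$, there are at most $l$ such blocks of length $l$, and $\sum_ll\,4^{-l}<1$.

The Cauchy–Schwarz inequality now gives $r_S^2\le\sum_{\text{parsings}}\prod_{\text{blocks}}4^{|w|}\epsilon_w^2$. A set $S$ and its parsing are determined by stating, at each position, which block starts there, if any. Hence
$$\sum_Sr_S^2\le\Big(1+\sum_w4^{|w|}\epsilon_w^2\Big)^N\le\exp\{N(\|R\|/N)^2\}.$$
By (A.2), $\|R\|/N\le80a^2N^2/m^2$. ∎

### A.4 Lower bound for small cells

Let $m_*=\max(1,m_1)$, and note that $m_*\ge k$. Let $r=\lceil\beta\rceil+1$ and $m=\lceil Am_*\rceil$, where $A>2r$ is a large constant. For $u=(1-\cos\theta)/2$ with $\theta\in[0,\pi]$, put
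$$f(u)=a\sin^{2r}\theta\,\sin(3m\theta).$$
This is a combination of the functions $\sin j\theta$ with $j>2m$. If $p$ is a polynomial of degree below $2m$, then $p(u)\sin\theta$ is a combination of those with $j\le2m$. So $f$ is orthogonal to $p$.

Since $d/du=(2/\sin\theta)\,d/d\theta$, the $j$th derivative of $f$, for $j<r$, is $a\sin^{2r-2j}\theta$ times a trigonometric polynomial of size $O(m^j)$. In particular it vanishes at both endpoints.

For every $x$, set $\mu(x,v)=f((v-\tau)/(1-\tau))$ for $v>\tau$, and zero otherwise. Then $\mu(x,\cdot)\in\mathcal H^\beta(B)$ and $\Delta\asymp a$.

By Lemma 1 we need only consider tests based on ranks. Cells, participation and ranks have the same law under both hypotheses, so we condition on them. Let $N_z$ be the number of workers in cell $z$. The binomial bound $P(N_z\ge l)\le(ek/l)^l$ gives, for large $A$,
$$P(\max_zN_z>m/16)\le J\min(1,k^3)e^{-m/16}\le m_*^{4\beta+4}e^{-Am_*/16}.$$
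This is arbitrarily small once $A$ is large. Off this event, Lemma 2 and independence across cells give
$$\log(1+\chi^2)\le6400\,a^4m^{-4}\sum_zN_z^5\,1\{N_z\ge3\}.$$
The sum has expectation $O(J(k^3+k^5))=O(m_1^{4\beta+4})$. So the right side has expectation $O(c_0^4)$. By Markov's inequality, the total variation distance is small for small $c_0$. Hence $\rho^*\gtrsim m_*^{-\beta}$. ∎

### A.5 Lower bound for large cells

We show that $\rho^*_{\rm add}\gtrsim\max(m_2,m_3)^{-\beta}$. This suffices for both theorems, because $\rho^*\ge\rho^*_{\rm add}$.

Let $m=\lceil\max(m_2,3m_3)\rceil$. We have $k>n^{1/(4\beta)}$, $m_2<k$ and $m_3^2\le2k\log n$. Hence $n^{1/(4\beta+1)}\le m\le2k$.

*Step 1: Alternatives.* Let $F(\theta)=\{\sin(m\theta/2)/(m\sin(\theta/2))\}^2$ be the Fejér kernel. It has degree $m-1$, it integrates to $2\pi/m$ over a period, and its translates by $2\pi l/m$, $l=1,\dots,m$, sum to one. With $\theta=\Lambda^{-1}(v)$, define
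$$\psi_l(v)=e^{-\theta^2}\cos(2m\theta)\,F(\theta-2\pi l/m),\qquad\mu_\xi=a\sum_{l=1}^m\xi_l\psi_l,\quad\xi\in\{\pm1\}^m.$$
Then
$$\sum_l|\psi_l|\le1,\qquad\int_0^1|\psi_l|\lesssim1/m.\tag{A.3}$$

Bernstein's inequality and $d/dv=(2+2\cosh\theta)\,d/d\theta$ give $\|\mu_\xi^{(j)}\|_\infty\lesssim am^j$ for $j\le\lceil\beta\rceil$. At each multiple $\theta$ of $2\pi/m$ we have $|\mu_\xi|=ae^{-\theta^2}$, and $\mu_\xi$ vanishes at $\theta+\pi/(4m)$. With the derivative bound, this shows that any constant differs from $\mu_\xi$ by order $a$ on a subset of $[\tau,1]$ of measure bounded below. So $\Delta\gtrsim a$.

Under the alternative, set $\mu(x,\cdot)=\mu_\xi$ with a uniform $\xi$ drawn independently for each $x$. Under both hypotheses, draw the $\gamma_z$ independently from $N(\gamma_0+1,1/(4\log n))$. They all satisfy (3.1) with probability at least $1-2/n$, so conditioning on that event is negligible.

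With probability tending to one, no cell has more than $N=\lfloor2k\rfloor$ members. We give the statistician exactly $N$ individuals per cell. We also reveal all latent outcomes and all latent hours $C_i^*=\gamma_z+\theta_i$, where $\theta_i=\Lambda^{-1}(\eta_i)$. This can only increase power.

*Step 2: Hours conceal the phase.* We claim that
$$|\mathbb E[\mu_\xi(\eta_i)\mid C^*]|\le a\sigma,\qquad\sigma=e^{-m^2/(12k)}.\tag{A.4}$$

Write $\mu_\xi=a\,\mathrm{Re}\,\Psi$, where $\Psi(\theta)=e^{-\theta^2}e^{2\mathrm im\theta}\sum_l\xi_lF(\theta-2\pi l/m)$. The function $e^{\mathrm im\theta}\sum_l\xi_lF(\theta-2\pi l/m)$ is a polynomial in $e^{\mathrm i\theta}$ bounded by one on the circle. By the maximum principle,
$$|\Psi(\theta+\mathrm iy)|\le e^{y^2-my}\qquad(y\ge0).$$

The posterior density $p$ of $\theta_i$ is proportional to a normal density times $N$ translates of the logistic density $\Lambda'$. For $0\le y\le1$,
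$$|\Lambda'(t+\mathrm iy)|\le\Lambda'(t)/\cos^2(y/2)\le\Lambda'(t)e^{y^2}.$$
So $p$ is analytic on this strip, and $|p(\theta+\mathrm iy)|\le p(\theta)e^{y^2(N+2\log n)}$. Shifting the contour gives $|\int\Psi p|\le e^{-my+3ky^2}$. The choice $y=m/(6k)$ proves (A.4).

*Step 3: Second moment.* Let $\xi'$ be an independent copy of $\xi$. For one cell, let $\eta$ and $\eta'$ be independent draws from the posterior given $C^*$. Each is marginally a uniform sample. Put $S=\sum_{i\le N}\mu_\xi(\eta_i)\mu_{\xi'}(\eta'_i)$. With $\mathbb E$ denoting expectation over $(C^*,\eta,\eta')$,
$$1+\chi^2=\Big[\mathbb E_{\xi,\xi'}\Big\{\mathbb E\prod_{i\le N}\big(1+\mu_\xi(\eta_i)\mu_{\xi'}(\eta'_i)\big)\Big\}^G\Big]^L\le\big[\mathbb E_{\xi,\xi'}(\mathbb Ee^S)^G\big]^L.\tag{A.5}$$
Note that $|S|\le Na^2\le2c_0^2\sqrt{m_2/J}\le2c_0^2\sqrt m$.

Let $\varphi_i=(|\psi_l(\eta_i)|)_{l\le m}$. By (A.3), $\|\varphi_i\|\le1$, $\|\mathbb E\varphi_i\|\lesssim m^{-1/2}$, and $\mathbb E(u^{\mathrm T}\varphi_i)^2\lesssim1/m$ for unit vectors $u$.

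Talagrand's inequality (Bousquet, 2002) applies to the norm $D$ of a sum of independent centred vectors of norm at most 2. It gives $P(D>2\mathbb ED+K\sqrt{vt}+Kt)\le e^{-t}$, where $v$ is the largest variance of the sum in a unit direction. Here $\mathbb ED\le\sqrt N$ and $v\lesssim k/m$. Taking $t=\sqrt m$ and using $m\le2k$, the event
$$\mathcal G=\Big\{\Big\|\sum_i\varphi_i\Big\|^2\le Kk^2/m\Big\}$$
has probability at least $1-e^{-\sqrt m}$. Let $\tilde S=S1_{\mathcal G}$.

Since $e^t\le t+e^{t^2}$, Jensen's inequality gives
$$\mathbb Ee^{\tilde S-\mathbb E\tilde S}\le\mathbb Ee^{(\tilde S-\mathbb E\tilde S)^2}\le\big(\mathbb Ee^{2\tilde S^2}\big)^2\le\mathbb Ee^{4\tilde S^2}.$$
Also $\mathbb Ee^S\le\mathbb Ee^{\tilde S}\{1+e^{2Na^2}P(\mathcal G^c)\}$ and $\mathbb E\tilde S\le\mathbb ES+Na^2P(\mathcal G^c)$. So for small $c_0$, with $\epsilon_n=2e^{-\sqrt m/2}$,
$$(\mathbb Ee^S)^G\le e^{G\epsilon_n+G\,\mathbb ES}\;\mathbb Ee^{4G\tilde S^2}.\tag{A.6}$$

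*Step 4: Averaging over signs.* Fix $\xi'$. Then $G\,\mathbb ES$ is linear in $\xi$. By (A.3) and (A.4), its coefficient vector has squared norm $O(a^4\sigma^2G^2k^2/m)$. Given $(\eta,\eta')$, $\tilde S$ is also linear in $\xi$, with squared coefficient norm $O(a^4k^2/m)$.

Random signs satisfy $\mathbb Ee^{u^{\mathrm T}\xi}\le e^{\|u\|^2/2}$. They also satisfy $\mathbb Ee^{(u^{\mathrm T}\xi)^2}\le e^{2\|u\|^2}$ when $\|u\|^2\le1/4$. This condition holds for $\sqrt{8G}\,\tilde S$, because $Ga^4k^2/m\le c_0^4$. Apply the Cauchy–Schwarz inequality to (A.6) and substitute in (A.5):
$$\log(1+\chi^2)\lesssim J\epsilon_n+c_0^4\Big(\frac{\sigma^2n^2}{Lm^{4\beta+1}}+\frac{nk}{m^{4\beta+1}}\Big).$$
The first term vanishes. Since $m\ge3m_3$, we have $\sigma^2\le e^{-m_3^2/k}$, so the first ratio is at most one. Since $m\ge m_2$, so is the second. A small $c_0$ completes the proof. ∎

### A.6 Corollary 1

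Part (a) follows from $nk^2=n^3/J^2$.

For (b), only large cells with $\beta\le3/4$ need an argument. There $m_2^2/k\ge\sqrt J$, so $(2m_2)^{4\beta+1}e^{4m_2^2/k}\ge nkJ=n^2$. Hence $m_3\le2m_2$.

For (c), $m_3\asymp\sqrt{k\log n}$ when $0<\kappa<4/(4\beta+1)$, and $m_3\asymp n^{2/(4\beta+1)}$ for larger $\kappa$. Comparison with $m_2$ gives the table. ∎

## Appendix B. Proofs of Section 4

### B.1 Notation

Let $c_x=\mathbb E[Y\mid X=x,C>0]$. For a worker in cell $z\in\mathcal Z(x)$, the variable $U=(\eta-t_z)/(1-t_z)$ is uniform. Define
$$f_z(u)=\mu(x,t_z+(1-t_z)u)-c_x,\qquad\Delta_z^2=\mathrm{Var}f_z(U),\qquad\bar\Delta^2=\frac1J\sum_z\Delta_z^2.$$
Then $f_z\in\mathcal H^\beta(2B)$ and $\bar\Delta\ge\Delta$. Under $H_0$, all $f_z$ vanish.

The Poisson sample sizes make the data independent across cells and subsamples. The expected number of workers in a cell of one subsample is of order $k$. With $\hat e_x=\hat y_x-c_x\hat p_x$, we have $\tilde Y_i=\hat p_x(Y_i-c_x)-\hat e_x$, and
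$$p_x:=\mathbb E\hat p_x\asymp1,\qquad\mathbb E\hat e_x=0,\qquad\mathrm{Var}\,\hat p_x+\mathrm{Var}\,\hat e_x\lesssim L/n\le1.\tag{B.1}$$
For independent vectors $D,D'$ with common mean $\vartheta$ and covariance $\Omega$,
$$\mathrm{Var}(D^{\mathrm T}D')=\mathrm{tr}\,\Omega^2+2\vartheta^{\mathrm T}\Omega\vartheta.\tag{B.2}$$

### B.2 Auxiliary lemmas

**Lemma 3 (Low frequencies).** Let $f\in\mathcal H^\beta(2B)$. Let $\omega:[0,1]\to[0,1]$ be nondecreasing and equal to one on $(\tau,1]$, and put $F=f\omega$. Let $\Pi$ be the $L^2[0,1]$ projection on one of the following:

- trigonometric polynomials of degree $d$;
- algebraic polynomials of degree $d$;
- step functions on intervals of length $\asymp1/d$.

Then $\|\Pi F\|^2\ge\frac12\|F\|^2-Kd^{-2\beta}$.

**Proof.** Fix $t\le\tau$, an integer $l\ge1$ and $0<\delta\le1/l$. Split $[t,1]$ into $l$ equal pieces and approximate $f$ on each by a Taylor polynomial. Equivalence of norms on polynomials of bounded degree gives
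$$\sup_{[t,1]}f^2\lesssim l\int_t^1f^2+l^{-2\beta},\qquad\int_t^{1-\delta}\{f(v+\delta)-f(v)\}^2dv\lesssim l^2\delta^2\int_t^1f^2+l^{-2\beta}.$$
For $\beta>1$, the second bound uses $\int_t^1f'^2\lesssim l^2\int_t^1f^2+l^{2-2\beta}$, obtained in the same way. For $\beta\le1$ it is immediate.

Extend $F$ by zero to the real line, and $\omega$ by zero to the negative half-line. Almost everywhere, $\omega^2$ is the distribution function of a probability measure $\pi$ on $[0,\tau]$. For $v+\delta\le1$,
$$F(v+\delta)-F(v)=\omega(v)\{f(v+\delta)-f(v)\}+f(v+\delta)\{\omega(v+\delta)-\omega(v)\}.$$
The square of the last bracket is at most $\omega^2(v+\delta)-\omega^2(v)$. The range $v>1-\delta$ contributes at most $\delta\int\sup_{[t,1]}f^2\,\pi(dt)$ to the squared norm. Integrate the two bounds above against $\pi(dt)$, using $\int\!\int_t^1f^2\,\pi(dt)=\|F\|^2$. This gives
$$\|F(\cdot+\delta)-F\|^2\lesssim l\delta\|F\|^2+l^{-2\beta}.$$

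Jackson's theorem in $L^2$ (DeVore and Lorentz, 1993, Chapter 7) bounds $\|F-\Pi F\|$ by a constant times $\sup_{\delta\le1/d}\|F(\cdot+\delta)-F\|$. For step functions the same bound is elementary. So $\|F-\Pi F\|^2\lesssim(l/d)\|F\|^2+l^{-2\beta}$ for $l\le d$. Take $l$ to be a small multiple of $d$. For bounded $d$ the claim is trivial. ∎

**Lemma 4 (Moments).** Each statistic $T$ of Section 4.2 has nonnegative mean, which is zero under $H_0$. With its own $m$ and $\nu$,
$$\mathbb ET\gtrsim\nu(m^{2\beta}\Delta^2-K),\qquad\mathrm{Var}\,T\lesssim\nu^2+\nu\,\mathbb ET.$$
For $T_1$, $\Delta$ may be replaced by $\bar\Delta$. For $T_2$, the variance bound is asserted when $\bar\Delta\le A_1m_2^{-\beta}$, with a constant that depends on $A_1$.

**Proof.** *Triple statistic.* A cell has exactly three workers with probability $\asymp k^3$. Its term then has mean $3p_x^2\mathcal E_z$, where, with $M(u)=\int_0^uf_z$,
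$$\mathcal E_z=\iint f_z(u)f_z(v)(1-|u-v|)\,du\,dv=\int M^2+\int\{M(1)-M\}^2.$$
The Fourier coefficients satisfy $\hat f_{z,j}=M(1)+2\pi\mathrm ij\hat M_j$, and $M(1)^2\le2\mathcal E_z$. So $\sum_{|j|\le d}|\hat f_{z,j}|^2\lesssim d^2\mathcal E_z$. Lemma 3 with $d=\lceil m_1\rceil$ gives the mean bound, since $\nu\asymp m_1^{-2\beta-2}$.

Given subsamples 2 and 4, the terms are independent. By (B.1), the expected conditional variance of $T_0$ is $O(Jk^3/(nk^2)^2)=O(\nu^2)$. The conditional mean is a sum of $L$ independent bilinear forms in $(\hat p_x,\hat e_x)$ and their counterparts from subsample 4, with coefficients $O(1/L)$. Its variance is $O(1/n)=O(\nu^2)$.

*Serial statistic.* Expression (4.1) is unchanged by adding a constant to all wages. So we may take the mean function to be $f=f_z-\int f_z$, with $\|f\|=\Delta_z$. The second term of (4.1) then has mean zero.

On the circle, the gap from a point to its successor has density $p(u)=(q-1)(1-u)^{q-2}$, independently of the point. Hence $\mathbb EH_z=\sum_{j\ne0}\lambda_j|\hat f_j|^2$, where two integrations by parts give
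$$1\ge\lambda_j=\int_0^1p(u)\cos(2\pi ju)\,du=\int_0^1p''(u)\frac{1-\cos2\pi ju}{(2\pi j)^2}\,du.$$
As $q\ge4$, we have $p''\ge0$ everywhere and $p''\gtrsim q^3$ on $[0,1/q]$. So $\lambda_j\gtrsim\min(1,q^2/j^2)$.

Also $P(I_z=1)\gtrsim1$. Lemma 3 with $d=\lceil m\rceil$ gives
$$\mathbb ET_1\gtrsim\min(1,q^2/m^2)(\bar\Delta^2-Km^{-2\beta}).$$
For small cells, $q\asymp k\lesssim m$. For large cells, $q\asymp m$. In both cases $\nu\asymp\min(1,q^2/m^2)m^{-2\beta}$, which proves the mean bound.

For the variance, write, with indices modulo $s$,
$$H_z=\frac1s\sum_{i=1}^s\sum_{l=1}^{s-1}\Big(\varpi_l-\frac1{s-1}\Big)Y_{[i]}Y_{[i+l]},\qquad\varpi_l=\binom{s-1-l}{q-2}\Big/\binom{s-1}{q-1}.$$
The $\varpi_l$ sum to one and are at most $q/s$. So $H_z$ is a quadratic form with zero diagonal, operator norm at most $2/s$, and squared Frobenius norm at most $q/s^2$. Its expected variance given the $U_i$ is therefore $O(q/s^2+\Delta_z^2/s)$.

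Its conditional mean is a U-statistic of order $q$, whose kernel is (4.1) evaluated at $Y_i=f(U_i)$. Deleting one point changes three products in the cyclic sum. Each is bounded by $\|f\|_\infty$ times $|f|$ at a uniformly distributed point. By the Efron–Stein inequality, the first term of the kernel has variance $O(\Delta_z^2/q)$. The second has variance $O(\Delta_z^4/q^2)$. The variance of a U-statistic is at most $q/s$ times that of its kernel (Hoeffding, 1948), so this part contributes $O(\Delta_z^2/s)$.

Since $P(I_z=0)\lesssim1/k$ and $\mathbb EH_z\le\Delta_z^2$, we obtain
$$\mathrm{Var}\,T_1\lesssim\nu^2+\bar\Delta^2/n.$$
For small cells, $1/n\asymp\nu^2$. For large cells, $1/n\le\nu$ and $\bar\Delta^2\lesssim\mathbb ET_1+\nu$. The variance bound follows in both cases.

*Pooled statistic.* A worker's rank $R_i$ is the rank of $\eta_i$ among $s$ uniform variables. With $P_j$ the orthonormal Legendre polynomials on $[0,1]$, the diagonalization of Derriennic (1981) reads
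$$\mathbb E[Q_j(R_i)\mid\eta_i=v]=\sigma_jP_j(v),\qquad\sigma_j^2=\prod_{l=1}^j\frac{s-l}{s+l}.$$
Since $d\le s/2$, for $j\le d$ we have $\sigma_j^2\ge e^{-3d^2/s}\ge e^{-m_3^2/(2k)}=\nu m_3^{2\beta}$.

Write $D_x=\hat p_x\mathbf a_x-\hat e_x\mathbf b_x$. Here $\mathbf a_x$ and $\mathbf b_x$ are defined like $D_x$, with $Y_i-c_x$ and $1$ respectively in place of $\tilde Y_i$. The $j$th entry of $\mathbb E\mathbf a_x$ is $\sigma_j\langle F_x,P_j\rangle$, where
$$F_x(v)=\{\mu(x,v)-c_x\}\,\frac1G\sum_{z\in\mathcal Z(x)}1\{t_z<v\}.$$
Since $L^{-1}\sum_x\|F_x\|^2\ge\Delta^2$ and $d\asymp m_3$, Lemma 3 gives the mean bound.

By Bessel's inequality, $\|\mathbf b_x\|\le1$. By orthonormality, the covariance of $\mathbf a_x$ given the $\eta_i$ is at most $I/(Gs)$. Let $\Omega_x$ be the covariance of $\mathbb E[\mathbf a_x\mid\eta]$. Then (B.1) yields
$$\mathrm{Cov}(D_x)\preceq K\{(L/n)I+\Omega_x\}.$$
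Independence across cells and Bessel's inequality give $\mathrm{tr}\,\Omega_x\le G^{-2}\sum_{z\in\mathcal Z(x)}\|f_z\|^2$.

The mean wage in cell $z$ is within $K\Delta_z$ of the average of $\mu(x,\cdot)$ over $[\tau,1]$. Moreover, $c_x$ averages these cell means with weights $\asymp1/G$. Hence $\sum_{z\in\mathcal Z(x)}\|f_z\|^2\lesssim\sum_{z\in\mathcal Z(x)}\Delta_z^2$. When $\bar\Delta\le A_1m_2^{-\beta}$, it follows that
$$\frac1L\sum_x\mathrm{tr}\,\Omega_x\lesssim\frac{\bar\Delta^2}G\le A_1^2\frac{\sqrt{Jm_2}}{nG}\le A_1^2\nu.$$
Now (B.2) gives $\mathrm{Var}\,T_2\lesssim Ld/n^2+\nu^2+(1/n+\nu)\mathbb ET_2\lesssim\nu^2+\nu\,\mathbb ET_2$.

*Binned statistic.* Under (3.1), the map from $\Lambda(C)$ to $U$ is bi-Lipschitz, uniformly over cells. So the bins are intervals of length $\asymp1/d$ in $U$. Each entry of $\mathbb ED_x$ is the integral of $f_z$ over a bin, times a factor of order $k$. Hence $\mathbb ET_3\asymp J^{-1}\sum_z\|\Pi f_z\|^2$, where $\Pi$ projects on the step functions of cell $z$. Lemma 3 and $\nu=m_2^{-2\beta}$ give the mean bound.

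Write $D_x=\hat p_x\mathbf a_x-\hat e_x\mathbf b_x$ as before. The entries of $\mathbf a_x$ are independent compound Poisson sums with variance $O(k/d)$, and so are those of $\mathbf b_x$. Both mean vectors have squared norm $O(Gk^2/d)$. Since $L/n=1/(Gk)$, (B.1) gives $\mathrm{Cov}(D_x)\preceq K(k/d)I$. By (B.2),
$$\mathrm{Var}\,T_3\lesssim d/(nk)+\mathbb ET_3/n\lesssim\nu^2+\nu\,\mathbb ET_3.\qquad∎$$

### B.3 Proof of Theorem 3

Under $H_0$ we have $\bar\Delta=0$. By Lemma 4 and Chebyshev's inequality, each statistic exceeds $A_0\nu$ with probability $O(A_0^{-2})$. Fix $A_0$ large.

If $\Delta\ge Am^{-\beta}$ with $A$ large, then $\mathbb ET\gtrsim A^2\nu$. The probability of not rejecting is then at most a constant times
$$\nu^2/(\mathbb ET)^2+\nu/\mathbb ET=O(A^{-2}).$$
This covers $T_0$, $T_1$ and $T_3$.

Suppose finally that cells are large and $m_3>m_2$. Choose $A_1$ so that $T_1$ rejects with probability at least $1-\alpha/4$ whenever $\bar\Delta>A_1m_2^{-\beta}$. For all other alternatives, the variance bound for $T_2$ applies. So $T_2$ rejects with that probability once $\Delta\ge Am_3^{-\beta}$ with $A$ large. The exceptional events of Section 4 have vanishing probability, uniformly over the model. ∎

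## References

Bohr, H. (1935). Ein allgemeiner Satz über die Integration eines trigonometrischen Polynoms. *Prace Matematyczno-Fizyczne* 43.

Bourarach, N., G. Heck and V. Patilea (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* 334.

Breunig, C. and X. Chen (2024). Adaptive, rate-optimal hypothesis testing in nonparametric IV models. *Econometrica* 92.

Canonne, C., I. Diakonikolas, D. Kane and A. Stewart (2018). Testing conditional independence of discrete distributions. *Proceedings of STOC*.

Cattaneo, M., M. Jansson and X. Ma (2019). Two-step estimation and inference with possibly many included covariates. *Review of Economic Studies* 86.

Chatterjee, S. (2021). A new coefficient of correlation. *Journal of the American Statistical Association* 116.

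Chen, K.-T. (1957). Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Annals of Mathematics* 65.

Corradi, V. and D. Gutknecht (2023). Testing for quantile sample selection. *Econometrics Journal* 26.

Derriennic, M. M. (1981). Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *Journal of Approximation Theory* 31.

DeVore, R. and G. Lorentz (1993). *Constructive Approximation*. Springer.

Fernández-Val, I. and S. Hong (2025). A distribution regression approach to censored selection models. arXiv:2505.10814.

Fernández-Val, I., A. van Vuuren and F. Vella (2018). Nonseparable sample selection models with censored selection rules. arXiv:1801.08961.

Heckman, J. (1979). Sample selection bias as a specification error. *Econometrica* 47.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

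Ingster, Y. and I. Suslina (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Lin, Z. and F. Han (2023). On boosting the power of Chatterjee's rank correlation. *Biometrika* 110.

Neykov, M., S. Balakrishnan and L. Wasserman (2021). Minimax optimal conditional independence testing. *Annals of Statistics* 49.

Sussmann, H. and W. Liu (1991). Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. *Proceedings of the IEEE Conference on Decision and Control*.

Vella, F. (1993). A simple estimator for simultaneous models with censored endogenous regressors. *International Economic Review* 34.

von Neumann, J. (1941). Distribution of the ratio of the mean square successive difference to the variance. *Annals of Mathematical Statistics* 12.

Yao, A. (1981). Should tables be sorted? *Journal of the ACM* 28.
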